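# Likelihood gambles without the completeness axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang's representation theorem for likelihood gambles concerns complete, Archimedean preferences. We remove both requirements, for arbitrary sets of rewards and of models. A preference is a preorder satisfying independence over arbitrary families of models if and only if it is represented by a set of *ladders*, which are increasing sequences of likelihood-weighted scores. An Archimedean axiom characterizes bounded ladders. On a compact metric space of rewards, continuity characterizes finite ladders with continuous weights. Adding completeness to the Archimedean system gives exactly Giang's binary utility, which we show does not follow from his original axioms. Without completeness, sets of binary utilities are not enough, and no finite bound on the height of the ladders suffices even for three rewards.

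## 1 Likelihood gambles

A decision maker considers several statistical models. She knows how well each explains her data, but has no prior over them. An action is then a *likelihood gamble* $\{\alpha_j/g_j\mid j\in J\}$, where $\alpha_j$ is the likelihood of model $j$, scaled so that $\max_j\alpha_j=1$, and $g_j$ is the reward or further gamble obtained under that model [9, 10]. The set $J$ may be infinite, as it is for a coin of unknown bias.

Let $X$ be any nonempty set of rewards. In [9], $X=[0,1]$. We identify a gamble with its profile likelihood on $X$.

**Definition 1** *$\mathcal G$ is the set of functions $f:X\to[0,1]$ with $\max f=1$. A reward $x$ is identified with its indicator $\delta_x$, and $\{\alpha_j/g_j\mid j\in J\}$ with $\bigvee_j\alpha_jg_j$.*

The symbols $\vee,\wedge,\le,<$ between functions are meant pointwise. The gamble identically equal to 1 is $e$, and $f\vee\varepsilon$ abbreviates $\{1/f,\varepsilon/e\}$. Definition 1 builds in Giang's compound gamble and idempotence axioms (A4, A5), and ignores models of likelihood zero.

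A *weight* is a function $c:X\to[0,\infty]$. The *score* of $f$ under $c$ is
$$c[f]=\sup_x c(x)f(x),$$
with $0\cdot\infty=0$. Scores satisfy
$$c\Big[\bigvee_j\alpha_jf_j\Big]=\sup_j\alpha_j\,c[f_j].\tag{1}$$

A *binary utility* is a pair of weights $\langle a,b\rangle$ with $a\vee b=1$. It defines the complete relation
$$f\succeq g\iff a[f]\ge a[g]\ \text{ and }\ b[f]\le b[g].\tag{2}$$
This is the representation in the main result of [9] (Theorems 8 and 9).

Completeness is a strong demand in this setting. Someone who declines to choose a prior may also decline to rank two actions when the evidence is weak. We determine which preferences remain when she is allowed to do so. A set of criteria *represents* $\succeq$ if $f\succeq g$ holds exactly when every criterion ranks $f$ at least as high as $g$. Each row below is an equivalence, with axioms stated in the following sections.

| Axioms | Representation | Theorem |
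|---|---|---|
| L1, L2 | set of ladders | 1(i) |
| L1–L3 | set of ladders with bounded weights | 1(ii) |
| L1, A3 on finite gambles | set of stopping schemes | 2 |
| L1–L4 | set of binary utilities | 3 |
| L1–L3 and completeness | one binary utility | 4 |
| L1, A3, L5 with $X$ compact metric | set of finite continuous ladders | 5 |

## 2 Axiomatization

Besides A4 and A5, Giang assumes the following. All likelihood vectors are normalized.

(A1) $\succeq$ is complete and transitive.

(A2) If $f\succ g\succ h$, some mixture of $f,h$ is strictly better than $g$ and some mixture is strictly worse.

(A3) If $f\succeq g$, then $\alpha f\vee\beta h\succeq\alpha g\vee\beta h$.

(A6) For $x,y\in[0,1]$, $\delta_x\succeq\delta_y$ iff $x\ge y$.

Our axioms are these.

(L1) Preorder. $\succeq$ is reflexive and transitive.

(L2) Independence. For any index set $J$, if $f_j\succeq g_j$ for all $j\in J$, then $\bigvee_j\alpha_jf_j\succeq\bigvee_j\alpha_jg_j$.

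(L3) Archimedean axiom. If $f\vee\varepsilon\succeq g\vee\varepsilon$ for all $\varepsilon\in(0,1)$, then $f\succeq g$.

Every binary utility satisfies L1–L3. These axioms are also preserved when $\succeq$ is reversed, which is the symmetry used in the proofs below.

Under L1, A3 is equivalent to L2 for finite $J$, since the branches can be replaced one at a time. Some addition to Giang's axioms is needed even for complete preferences.

**Proposition 1** *There is a relation satisfying A1–A6 and L3 that has no real-valued utility function, even on gambles with at most two rewards.*

*Proof.* Order $(0,\infty)\times[0,1]$ lexicographically. Let $S(f)$ be the set of pairs lying weakly below some $(f(x)(1+x),x)$ with $f(x)>0$. These sets are nested, so "$f\succeq g$ iff $S(f)\supseteq S(g)$" satisfies A1. It clearly satisfies A6.

Let positive scalars act on the first coordinate, and put $0S=\emptyset$. Then $S(\alpha f\vee\beta h)=\alpha S(f)\cup\beta S(h)$, which gives A3. Each $S(f)$ contains all pairs with first coordinate below 1 and none with first coordinate above 2. Hence $f\vee\varepsilon h\sim f$ for $\varepsilon\le1/3$, which gives A2 and L3.

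For $1<t<3/2$ put
$$p_t=\delta_0\vee\tfrac t2\delta_1,\qquad q_t=\delta_0\vee\tfrac{2t}3\delta_{1/2}.$$
Their top pairs are $(t,1)$ and $(t,1/2)$, so $p_t\succ q_t\succ p_s$ for $s<t$. A utility $u$ would give uncountably many disjoint nonempty intervals $(u(q_t),u(p_t))$, which is impossible. ∎

The map $\langle\alpha,\beta\rangle\mapsto\alpha-\beta$ embeds Giang's utility scale in the real line. Thus Theorem 8 of [9] does not hold as stated. Theorem 4 below repairs it.

We now define the criteria that replace binary utilities.

**Definition 2** *A* ladder *$L$ of height $\eta$, an ordinal, consists of signs $s_i\in\{+,-\}$ for $i<\eta$ and a nondecreasing sequence of weights $(c_i)_{i\le\eta}$. The weight $c_0$ is a finite constant, and $c_i=\sup_{j<i}c_j$ at limit ordinals. We write $f\succeq_Lg$ if, for every $i<\eta$,*
$$
\begin{aligned}
c_{i+1}[g]&\le c_{i+1}[f]\vee c_i[g]&&\text{when } s_i=+,\\
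c_{i+1}[f]&\le c_{i+1}[g]\vee c_i[f]&&\text{when } s_i=-.
\end{aligned}\tag{3}
$$

A positive step gives more weight to rewards that are hoped for. If this raises the score of $g$, then $f$ must match the new score. A negative step does the same for rewards that are feared, with $f$ and $g$ exchanged. A binary utility amounts to two ladders of height one: $(0,a)$ with sign $+$, and $(0,b)$ with sign $-$.

A single inequality in (3) need not define a transitive relation. To see why the whole ladder does, read it as a sequential test. For a threshold $\tau\in[c_0,\infty)$, say that $f$ *stops* at $V_\tau(f)=i$ if
$$c_i[f]\le\tau<c_{i+1}[f].$$
If no score exceeds $\tau$, put $V_\tau(f)=\text{never}$, a time later than all steps. The condition at limit ordinals ensures that exactly one of these cases occurs.

The *signed order* $\sqsupseteq$ ranks positive steps above "never" and negative steps below it. Of two distinct times, the earlier is the better if it is positive and the worse if it is negative. This is a linear order.

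**Lemma 1** *$f\succeq_Lg$ iff $V_\tau(f)\sqsupseteq V_\tau(g)$ for all $\tau$. The relation $\succeq_L$ satisfies L1 and L2. If each weight is bounded, it satisfies L3.*

*Proof.* A positive inequality in (3) fails iff some $\tau$ satisfies
$$c_{i+1}[f]\vee c_i[g]\le\tau<c_{i+1}[g],$$
that is, $g$ stops at $i$ and $f$ stops later. A negative inequality fails iff, for some $\tau$, $f$ stops at $i$ and $g$ stops later. These are exactly the two ways to have $V_\tau(g)\sqsupset V_\tau(f)$. This proves the first claim, and hence L1.

By (1), the inequalities (3) are preserved by arbitrary mixtures, which gives L2. For bounded $c$, we have $c[f\vee\varepsilon]=c[f]\vee\varepsilon\sup c\to c[f]$ as $\varepsilon\to0$, which gives L3. ∎

A criterion *respects* $\succeq$ if it agrees with every comparison $p\succeq q$. It *rejects* $(f,g)$ if it does not rank $f$ at least as high as $g$. To prove a representation theorem, it suffices to find, whenever $f\not\succeq g$, a criterion that respects $\succeq$ and rejects $(f,g)$.

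For a gamble $f$ and a function $C:X\to[0,1]$, define
$$
\begin{aligned}
P_+(f,C)&=\bigvee\{h\in\mathcal G\mid h\le C,\ f\succeq h\},\\
P_-(f,C)&=\bigvee\{h\in\mathcal G\mid h\le C,\ h\succeq f\}.
\end{aligned}
$$
The supremum of the empty set is 0.

**Definition 3** *Let $D\le C$ be gambles. $D$ is* $+$-stable below *$C$ if $h\le C$ and $D\succeq h$ imply $h\le D$. It is* $-$-stable below *$C$ if $h\le C$ and $h\succeq D$ imply $h\le D$.*

**Lemma 2** *Assume L1 and L2.*

*(i) If $P_s(f,C)\ne0$, it belongs to the set defining it. If $C\ge f$, then $P_s(f,C)\ge f$, and $P_s(f,C)$ is $s$-stable below $C$.*

*(ii) Let $(K_i)_{i\le\eta}$ be a nonincreasing sequence of gambles with $K_0=e$ and infima at limit ordinals. If each $K_{i+1}$ is $s_i$-stable below $K_i$, then the weights $c_i=1/K_i$ form a ladder that respects $\succeq$.*

*Proof.* By symmetry we treat the sign $+$.

(i) Apply L2, with all likelihoods equal to 1, to the comparisons $f\succeq h$ in the defining set. This gives $f\succeq P_+(f,C)$. If $C\ge f$, the set contains $f$. Stability follows from transitivity.

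(ii) The weights satisfy Definition 2, with $1/0=\infty$. Let $p\succeq q$ and $t=c_{i+1}[p]\vee c_i[q]$. Then $t\ge1$, and we may assume $t<\infty$. We have $p/t\le K_{i+1}$ and $q/t\le K_i$. Independence gives
$$K_{i+1}=K_{i+1}\vee (p/t)\ \succeq\ K_{i+1}\vee (q/t).$$
The right side is at most $K_i$. Stability gives $q/t\le K_{i+1}$, that is, $c_{i+1}[q]\le t$. ∎

**Theorem 1** *Let $X$ be any nonempty set and $\succeq$ a relation on $\mathcal G$.*

*(i) $\succeq$ satisfies L1 and L2 iff it is represented by a set of ladders.*

*(ii) $\succeq$ satisfies L1–L3 iff it is represented by a set of ladders with bounded weights.*

*Proof.* The axioms pass to intersections of relations, so Lemma 1 gives both "if" statements.

(i) Suppose $f\not\succeq g$, and put $k=f\vee g$. Let $s_i=+$ for even ordinals and $s_i=-$ for odd ones. Define
$$
K_0=e,\qquad
K_{i+1}=\begin{cases}P_+(f,K_i)&\text{if } s_i=+,\\ P_-(g,K_i)&\text{if } s_i=-,\end{cases}\tag{4}
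$$
with infima at limit ordinals. Continue as long as $K_i\ge k$.

The construction must stop. Otherwise, as $\mathcal G$ is a set, the nonincreasing sequence would have three equal consecutive terms. Their common value $K$ would satisfy $f\succeq K\succeq g$ by Lemma 2(i), a contradiction.

Infima preserve the inequality $K_i\ge k$. So the construction stops at a successor $i+1$, with $K_i\ge k$ and $K_{i+1}\not\ge k$. By Lemma 2, the weights $c_j=1/K_j$ for $j\le i+1$ form a ladder respecting $\succeq$.

If $s_i=+$, then $K_{i+1}\ge f$, so $K_{i+1}\not\ge g$. Therefore
$$c_{i+1}[g]>1=c_{i+1}[f]\vee c_i[g].\tag{5}$$
If $s_i=-$, the same holds with $f$ and $g$ exchanged. In both cases the ladder rejects $(f,g)$.

(ii) If $f\not\succeq g$, L3 gives $\varepsilon>0$ with $f\vee\varepsilon\not\succeq g\vee\varepsilon$. Apply the construction to this pair. Every $K_j$ is at least $\varepsilon$, so all weights are at most $1/\varepsilon$. The ladder satisfies A3 and rejects $(f\vee\varepsilon,g\vee\varepsilon)$, so it rejects $(f,g)$. ∎

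One may wish to compare only finitely supported gambles and to assume only A3. The sequential-test reading of Lemma 1 then survives, but the steps need not be well ordered.

**Definition 4** *A* stopping scheme *is a linearly ordered set $T$ of times, each with a sign, together with a map $\rho:(0,\infty)\times X\to T$ that is nonincreasing in its first argument. For finitely supported $f$, put*
$$V_\tau(f)=\min\{\rho(f(x)/\tau,x)\mid f(x)>0\}.$$
*The scheme ranks $f$ at least as high as $g$ if $V_\tau(f)\sqsupseteq V_\tau(g)$ for all $\tau>0$.*

**Theorem 2** *A relation on finitely supported gambles satisfies L1 and A3 iff it is represented by a set of stopping schemes.*

*Proof.* A scheme satisfies L1. It also satisfies
$$V_\tau(\alpha f\vee\beta h)=\min(V_{\tau/\alpha}(f),V_{\tau/\beta}(h)),$$
where terms with zero coefficient are omitted. The map $u\mapsto\min(u,w)$ preserves $\sqsupseteq$, because the earlier of two distinct times decides their comparison. So A3 holds.

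For the converse, let $\mathcal F$ be the set of positive multiples of finitely supported gambles. Extend $\succeq$ to $\mathcal F$ by putting $tp\succeq tq$ whenever $p\succeq q$ and $t>0$. By L1 and A3, this is a preorder compatible with $\vee$ and with positive scaling. Call a subset of $\mathcal F$ a cone if it is closed under these two operations.

*Step 1: splitting $\mathcal F$.* Suppose $f\not\succeq g$. The sets $\{th\mid t>0,\ h\succeq g\}$ and $\{th\mid t>0,\ f\succeq h\}$ are disjoint cones. The first is upward closed for $\succeq$ and the second is downward closed. By Zorn's lemma, extend them to a maximal pair $(A,R)$ with these properties.

Suppose $z\notin A\cup R$. The upward closure of the cone generated by $A$ and $z$ is a cone, so it meets $R$ by maximality. Since $R$ is a downward closed cone, $z\vee p\in R$ for some $p\in A$. Likewise $z\vee q\in A$ for some $q\in R$. Then $z\vee p\vee q\in A\cap R$, a contradiction. Hence $A\cup R=\mathcal F$.

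*Step 2: the scheme.* Call a prospect $t\delta_x$ positive if it lies in $A$, and negative otherwise. For prospects $u,v$ of opposite signs, say that $u$ precedes $v$ if $u\vee v$ lies in the same cone as $u$. Let $N(u)$ be the set of prospects of the opposite sign that $u$ precedes.

There is no precedence cycle of length four, since the join of its members would lie in both cones. Hence the sets $N(u)$ for prospects of one sign are nested. For $u,v$ of the same sign, declare $u$ no later than $v$ if $N(u)\supseteq N(v)$.

Together with precedence, this gives a complete preorder. Indeed, suppose $u$ is no later than $v$, $v$ is no later than $w$, and their signs are not all equal.

- If $u,v$ have the same sign, then $w\in N(v)\subseteq N(u)$.
- If $v,w$ have the same sign, then $u\notin N(v)\supseteq N(w)$.
- If $u,w$ have the same sign, then $v\in N(u)\setminus N(w)$, so $N(u)\supseteq N(w)$.

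In each case $u$ is no later than $w$.

Let $T$ be the quotient order and $\rho(t,x)$ the class of $t\delta_x$. If $t\ge t'$, then $t\delta_x\vee v=t\delta_x\vee(t'\delta_x\vee v)$, so $N(t\delta_x)\supseteq N(t'\delta_x)$. Thus $\rho$ is nonincreasing.

If $u$ is an earliest prospect $p(x)\delta_x$ of $p\in\mathcal F$, then $p$ is the join of the $u\vee v$ over its prospects $v$. Hence $p\in A$ iff $u$ is positive. Since $f\in R$ and $g\in A$, the scheme rejects $(f,g)$.

*Step 3: the scheme respects $\succeq$.* Otherwise, after scaling, there are $p\succeq q$ in $\mathcal F$ whose earliest prospects $u,v$ satisfy $v\sqsupset u$. By symmetry, assume that $v$ is positive and strictly earlier than $u$. Then $q\in A$, so $p\in A$ and $u$ is positive. Take $w\in N(v)\setminus N(u)$. Then $q\vee w\in A$ and $p\vee w\in R$. This contradicts $p\vee w\succeq q\vee w$. ∎

The hypotheses of Theorem 2 are Giang's, with completeness weakened to reflexivity and with A2 and A6 deleted.

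## 3 Binary utility

One might expect incomplete preferences to correspond to sets of binary utilities, each expressing one attitude to ambiguity. This requires a further axiom.

(L4) No compensation. Let $f\le g\le h$. If $f\succeq h$, then $f\succeq g$. If $h\succeq f$, then $g\succeq f$.

The second clause says that if adding a package of prospects does no harm, neither does adding a part of it. Thus a good prospect in the package cannot make up for a harmful one.

**Theorem 3** *$\succeq$ satisfies L1–L4 iff it is represented by a set of binary utilities. These can be taken of the forms $\langle a,1\rangle$ and $\langle1,b\rangle$, with $\sup a=\sup b=1$.*

*Proof.* Under (2), for $f\le h$ we have $f\succeq h$ iff $a[f]=a[h]$, and $h\succeq f$ iff $b[f]=b[h]$. This gives L4. The other axioms follow from Lemma 1.

Conversely, let $f\not\succeq g$. As in Theorem 1(ii), we may assume $f,g\ge\varepsilon>0$. Put $k=f\vee g$. By transitivity, $f\not\succeq k$ or $k\not\succeq g$.

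In the first case let $D=P_+(f,e)$. We have $f\le D$ and $f\succeq D$, so L4 rules out $g\le D$. The bounded weight $c=1/D$ therefore has $c[g]>1=c[f]$. By Lemma 2, $p\succeq q$ implies $c[q]\le c[p]\vee1=c[p]$. So $\langle c/\sup c,1\rangle$ respects $\succeq$ and rejects $(f,g)$.

In the second case use $D=P_-(g,e)$ and $\langle1,c/\sup c\rangle$. ∎

**Theorem 4** *$\succeq$ is complete and satisfies L1–L3 iff it is represented by one binary utility.*

*Proof.* Only the "only if" direction remains to be proved.

*Step 1: L4 holds.* Let $f\le g\le h$ and $f\succeq h$. We want $f\succeq g$, so by completeness we may assume $g\succeq f$. Put $g_t=g\vee th$ and
$$t^*=\sup\{t\in[0,1]\mid g_t\succeq f\}.$$
By L2, $g_{t^*}\succeq f$. By completeness, $f\succeq g_t$ for $t^*<t\le1$. We claim that $f\succeq g_{t^*}$.

- If $t^*=1$, this is the hypothesis $f\succeq h$.
- If $t^*=0$, then $f\vee t\succeq g_t\vee t=g\vee t$ for all $t\in(0,1)$, and L3 applies.
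- If $0<t^*<1$, then for $t^*<t\le1$ independence gives
$$f\succeq f\vee(t^*/t)g_t=f\vee(t^*/t)g\vee t^*h.$$
The supremum of the right sides is $g_{t^*}$, and L2 applies.

Therefore $f\succeq g_{t^*}=g_{t^*}\vee g\succeq f\vee g=g$. The other clause of L4 follows by symmetry.

*Step 2: one utility suffices.* By Theorem 3 there are sets $\mathcal A,\mathcal B$ of weights of supremum 1 such that $f\succeq g$ iff $a[f]\ge a[g]$ for all $a\in\mathcal A$ and $b[f]\le b[g]$ for all $b\in\mathcal B$. Add the constant 1 to both sets. By completeness, two members of $\mathcal A$ never rank two gambles in strictly opposite ways.

We claim that $a'\le a\vee\inf a'$ for all $a,a'\in\mathcal A$. Otherwise there are $x,y,t$ with
$$a(x)\vee a'(y)<t<a'(x).$$
Since $a'(y)<a'(x)$, we have $a(y)\le a(x)$. So $\delta_y\vee t$ has score $t$ under both weights. They then rank it in opposite ways against $\delta_x$, a contradiction.

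Let $a^*$ be the pointwise infimum of $\mathcal A$. The claim gives $a'=a^*\vee\inf a'$ for each $a'\in\mathcal A$. Hence
$$a'[f]=a^*[f]\vee\inf a',\qquad \inf_{a'\in\mathcal A}a'[f]=a^*[f]\vee\inf a^*=a^*[f].$$
So the inequalities for $\mathcal A$ are jointly equivalent to $a^*[f]\ge a^*[g]$, and $a^*[e]=1$. Define $b^*$ from $\mathcal B$ in the same way.

Finally, $\delta_x\succeq e$ implies $a^*(x)=1$, and $e\succeq\delta_x$ implies $b^*(x)=1$. Thus $a^*\vee b^*=1$. ∎

For $X=[0,1]$, A6 says that this utility is strictly increasing in the reward. So A1, L2, L3 and A6 characterize exactly the preferences constructed in Theorem 9 of [9].

## 4 Representation under continuity

In this section $X$ is a compact metric space, and continuous weights are real-valued. Write $f_n\to f$ if $c[f_n]\to c[f]$ for every continuous weight $c$. This is the usual convergence of idempotent measures [14]. For finite $X$, it is convergence of each likelihood.

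(L5) Continuity. If $f_n\succeq g_n$, $f_n\to f$ and $g_n\to g$, then $f\succeq g$.

**Theorem 5** *$\succeq$ satisfies L1, A3 and L5 iff it is represented by a countable set of ladders of finite height with continuous weights.*

Note that only Giang's own independence axiom is assumed. Such ladders satisfy L1 and A3 by Lemma 1, and L5 because (3) passes to limits. For the rest of the section, assume L1, A3 and L5.

Axiom L3 holds because $f\vee\varepsilon\to f$ as $\varepsilon\to0$. To obtain L2, fix a countable uniformly dense set of continuous weights. By (1), we can choose increasing finite sets $J_n\subseteq J$, containing an index of likelihood 1, such that the scores of the mixtures over $J_n$ converge to those of the full mixtures. We can do this for both families $(f_j),(g_j)$ and for all weights in the dense set. Since $|c[h]-c'[h]|\le\|c-c'\|_\infty$, convergence holds for every continuous weight. Now A3 and L5 give L2.

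We use four facts about bounded nonnegative upper semicontinuous (usc) functions.

(F1) A gamble has the same continuous scores as its usc envelope, so the two are indifferent by L1 and L5. Hence, by Lemma 2(i), $P_s(f,C)$ is usc whenever $C$ is.

(F2) Let $h_n\downarrow h$ be usc. Then $c[h_n]\downarrow c[h]$ for continuous $c$. If $h<\varphi$ with $\varphi$ continuous, then $h_n<\varphi$ eventually. These statements follow from the finite intersection property of the compact sets $\{ch_n\ge\tau\}$ and $\{h_n\ge\varphi\}$. In particular, if the $h_n$ are gambles, then $h$ is a gamble and $h_n\to h$.

(F3) Every usc $K$ is the decreasing limit of continuous functions strictly greater than $K$. This is Baire's theorem, with $1/n$ added to the $n$th approximation.

(F4) Suppose that $C_n\downarrow C$ are usc, $f_n\to f$, and $P_s(f_n,C_n)\downarrow h$. Then $h\le P_s(f,C)$. Indeed, either $h=0$, or Lemma 2(i), F1, F2 and L5 place $h$ in the set defining $P_s(f,C)$.

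The functions produced by (4) are usc but need not be continuous. The next lemma allows us to replace them without losing stability.

**Lemma 3** *Let $C$ be a continuous gamble. Let $K\ge\varepsilon>0$ be a usc gamble that is $s$-stable below $C$, and let $\psi>K$ be continuous. There is a continuous gamble $D$, $s$-stable below $C$, with $K\le D\le\psi$.*

*Proof.* By symmetry, take $s=+$. "Stable" will mean $+$-stable below $C$. For bounded usc $\varphi\ge K$, put
$$H\varphi=P_+(\varphi\wedge C,C).$$
Then $H\varphi$ is usc and stable, and $\varphi\wedge C\le H\varphi\le C$. A usc gamble between $K$ and $C$ is stable iff it is fixed by $H$. For $t\ge1$,
$$\varphi\le t\varphi'\ \Longrightarrow\ H\varphi\le tH\varphi'.\tag{6}$$
To see this, observe that
$$\varphi'\wedge C=(\varphi'\wedge C)\vee t^{-1}(\varphi\wedge C)\ \succeq\ (\varphi'\wedge C)\vee t^{-1}H\varphi,$$
and that the right side is at most $C$. By (6), F2 and F4, $H$ commutes with decreasing limits of sequences.

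*Claim.* If $K'\ge K$ is usc and stable, $\psi'>K'$ is continuous, and $t>1$, there is a continuous $\varphi$ with $K'<\varphi\le\psi'$ and $H\varphi\le t\varphi$.

Start with $\varphi_0=\psi'$. Given a continuous $\varphi_j>K'$, approximate $K'$ from above as in F3. The images under $H$ decrease to $K'$. So F2 gives a continuous $\varphi_{j+1}>K'$ with $H\varphi_{j+1}\le\varphi_j$.

Choose $N\ge1$ with $t^N\varepsilon\ge\max\psi'$, and put
$$\varphi=\min_{0\le j\le N}t^j\varphi_j.$$
Then $K'<\varphi\le\psi'$. The term $j=N$ is at least $\varphi_0$, so it can be dropped from the minimum. By (6),
$$H\varphi\le\min_{1\le j\le N}t^jH\varphi_j\le\min_{1\le j\le N}t^j\varphi_{j-1}=t\varphi.$$
This proves the claim.

The usc function $K/\psi$ attains a maximum below 1, so $\sigma K<\psi$ for some $\sigma>1$. Choose $t_n>1$ with $\prod_{n\ge1}t_n^2\le\sigma$. Apply the claim to $(K,\psi/\sigma,t_1)$ to obtain $u_1$. Given $u_n$ with $Hu_n\le t_nu_n$, apply it to $(Hu_n,t_n^2u_n,t_{n+1})$ to obtain $u_{n+1}$.

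The continuous gambles $D_n=u_n\wedge C$ satisfy
$$K\le D_n\le HD_n\le D_{n+1}\le t_n^2D_n.$$
They increase to a limit $D$ with $D\le\sigma_nD_n$, where $\sigma_n=\prod_{j\ge n}t_j^2\to1$. The convergence is therefore uniform, and $D$ is continuous. Also $K\le D\le C$ and $D\le\sigma D_1\le\psi$. Finally, (6) gives $HD\le\sigma_nHD_n\le\sigma_nD$ for every $n$, so $HD=D$. ∎

*Proof of Theorem 5.* Let $f\not\succeq g$. As before, we may assume $f,g\ge\varepsilon>0$. Put $k=f\vee g$, $Q_+=P_+(f,\cdot)$ and $Q_-=P_-(g,\cdot)$. These operators are monotone on usc functions $X\to[0,1]$. By F4, they commute with decreasing limits of sequences.

Run (4) for all finite $i$. If every $K_i\ge k$, the limit $K$ satisfies $f\succeq K\succeq g$ by F2 and L5, which is impossible. So $K_n\not\ge k$ for some finite $n$. Put
$$R_i=Q_{s_{n-1}}\circ\cdots\circ Q_{s_i},$$
with $R_n$ the identity.

We construct continuous gambles $D_0=e\ge D_1\ge\cdots$ with $R_i(D_i)\not\ge k$. This holds for $i=0$. Suppose that $D_i$ has been constructed and $D_i\ge k$. Then $i<n$.

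The gamble $K=Q_{s_i}(D_i)$ is usc and $s_i$-stable below $D_i$. It lies above $f$ if $s_i=+$ and above $g$ if $s_i=-$, so $K\ge\varepsilon$. Moreover, $R_{i+1}(K)\not\ge k$. Since $R_{i+1}$ commutes with decreasing limits, F3 gives a continuous $\psi>K$ with $R_{i+1}(\psi\wedge e)\not\ge k$. Lemma 3 supplies a continuous $D_{i+1}$, $s_i$-stable below $D_i$, with $K\le D_{i+1}\le\psi\wedge e$. By monotonicity, $R_{i+1}(D_{i+1})\not\ge k$.

After at most $n$ steps we reach $D_{i+1}\not\ge k$. The weights $1/D_j$ are continuous and form a finite ladder. It respects $\succeq$ by Lemma 2(ii), and it rejects $(f,g)$ exactly as in (5).

The pairs rejected by such a ladder form an open set in the topology on $\mathcal G\times\mathcal G$ generated by continuous scores. This topology is second countable, so countably many of the ladders suffice. ∎

## 5 An example

Let $X=[0,1]$ and fix an evidence threshold $r>1$. Measure gains and losses from $1/2$ by
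$$a(x)=\max(2x-1,0),\qquad b(x)=\max(1-2x,0).$$
Define $f\succeq g$ by
$$a[g]\le a[f]\vee \frac{b[g]}r\qquad\text{and}\qquad b[f]\le b[g]\vee \frac{a[f]}r.\tag{7}$$

Reflexivity, A3 and L5 are immediate. For transitivity, let $f\succeq h\succeq g$. Then
$$a[h]\le a[f]\vee \frac{b[h]}r\le a[f]\vee \frac{b[g]}r\vee \frac{a[h]}{r^2}.$$
The last term can be dropped because $r>1$. Hence $a[g]\le a[h]\vee (b[g]/r)\le a[f]\vee (b[g]/r)$. The second inequality of (7) follows symmetrically.

A6 also holds. If $x>y$, then $\delta_x\succeq\delta_y$ by the monotonicity of $a$ and $b$. The reverse comparison violates the first inequality if $x>1/2$, and the second otherwise.

Let $m=\delta_{1/2}$ and $h_{\alpha,\beta}=m\vee\alpha\delta_1\vee\beta\delta_0$. By (7),
$$h_{\alpha,\beta}\succeq m\iff\alpha\ge r\beta,\qquad m\succeq h_{\alpha,\beta}\iff\beta\ge r\alpha.$$
The decision maker accepts the gamble when the likelihood ratio of winning to losing reaches $r$. She declines it when the opposite ratio reaches $r$, and suspends judgment in between.

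Since $h_{1,1/r}\succeq m$ but $h_{0,1/r}\not\succeq m$, L4 fails. So no set of binary utilities represents her preference. The next result says more.

**Theorem 6** *(i) For no finite $n$ is (7) represented by ladders of height at most $n$, even on the three rewards $0,1/2,1$.*

*(ii) For every ordinal $\lambda$, there is a set $X$ and a preference satisfying L1–L3 that is not represented by ladders of height at most $\lambda$.*

*Proof.* (i) Take a ladder of height at most $n$ respecting (7). Put $M_i=c_i(0)\vee c_i(1)$ and $\mu_i=c_i(1/2)$. We show by induction that $M_i\le r^i\mu_i$. This holds for $i=0$ because $c_0$ is constant.

At a positive step apply (3) to $m\succeq h_{1/r,1}$. At a negative step apply it to $h_{1,1/r}\succeq m$. In both cases,
$$M_{i+1}/r\le\mu_{i+1}\vee M_i\le r^i\mu_{i+1}.$$
It follows that $m$ and $h_{r^{-n},0}$ have equal scores under every $c_i$. The ladder is indifferent between them, although $h_{r^{-n},0}\succ m$.

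(ii) Write $2i$ for the ordinal product $2\cdot i$. Let $\eta=2\lambda+1$, and let $X$ be the set of ordinals at most $\eta$. Let $\succeq$ be given by the ladder of height $\eta$ in which $c_i$ is the indicator of $\{x<i\}$, with even steps positive and odd steps negative. It satisfies L1–L3 by Lemma 1.

Let $e_j$ be the indicator of $\{x\ge j\}$ and put $m=e_\eta$. For $j<\eta$, (3) gives $e_j\succ m$ if $j$ is even and $m\succ e_j$ if $j$ is odd.

Let $(d_i)$ be a ladder of height at most $\lambda$ respecting $\succeq$. We show by induction that $d_i[e_{2i}]=d_i[m]$. This is clear for $i=0$. At a limit $i$, it follows by taking suprema, because $m\le e_{2i}\le e_{2j}$ for $j<i$.

For the successor step, apply (3) to $m\succeq e_{2i+1}$ if step $i$ is positive, and to $e_{2i}\succeq m$ if it is negative. With the induction hypothesis, this bounds $d_{i+1}[e_{2i+1}]$ or $d_{i+1}[e_{2i}]$, respectively, by $d_{i+1}[m]$. In either case $d_{i+1}[e_{2i+2}]=d_{i+1}[m]$.

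The ladder is therefore indifferent between $e_{2\lambda}$ and $m$, although $e_{2\lambda}\succ m$. ∎

Thus neither the finite heights in Theorem 5 nor the ordinal heights in Theorem 1 admit a uniform bound.

## 6 Related works

Likelihood gambles and their binary utility are due to Giang and Shenoy [10]. Giang [9] proposed the axioms from which we started. Weng [13] extends binary utility to uncertainty valued in a semiring. His axioms are stated for preorders, but for likelihoods his scale is totally ordered, so the preferences it represents are complete. Cattaneo's minimax likelihood-weighted loss criterion [3] is, in our terms, a negative ladder of height one.

For probabilistic lotteries, Aumann [1] began the study of utility without completeness. Dubra, Maccheroni and Ok [5] proved that continuous independent preorders over a compact metric space of prizes are represented by sets of continuous expected utilities. Theorem 5 is the counterpart for likelihoods. Theorems 3 and 6 show that the literal translation of their result, to sets of binary utilities, is false.

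The closest mathematical work is that of Gaubert and Katz [7]. They study preorders compatible with the max-plus operations. They obtain separation by linear forms in two cases: when the preorder contains the pointwise order, and when it is symmetric. Preferences over likelihood gambles are generally of neither kind, because adding a prospect may help or hurt. Theorem 1 needs neither assumption. The proof of Lemma 2(ii) adapts their Lemma 1 by adding an upper constraint.

The iteration (4) is the alternating method of Cuninghame-Green and Butkovič [4], continued transfinitely. Gaubert and Sergeev [8] use consecutive iterates of such projections to separate max-plus cones. What we add is that, for the contour sets of a preference, the resulting inequalities hold for every comparison $p\succeq q$ and together define a transitive relation. Lemma 3 then makes them continuous. The weighted minimum in its proof is a standard device of nonlinear Perron–Frobenius theory [6], and the successive approximation is modeled on proofs of the Katětov–Tong insertion theorem.

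Step 1 of Theorem 2 is the classical Stone–Kakutani argument. Complementary max-plus convex sets, and the orderings they induce in finite dimension, are studied in [2, 11]. The evidence threshold in Section 5 follows Royall [12].

## 7 Conclusion and further work

We have characterized preferences over likelihood gambles without assuming that they are complete or Archimedean. Ladders take the place of utility functions. The Archimedean and continuity axioms determine how regular the ladders can be made, and complete Archimedean preferences have a single binary utility. Incomplete preferences can also let a hope offset a fear. The simple threshold rule of Section 5 does this, and it already needs ladders of unbounded height.

Two questions are left open. One is when two sets of ladders represent the same preference. The other is the complexity of deciding which comparisons follow from finitely many stated ones.
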